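# A Sharp Explosion Threshold for the Improved Quantum Projection Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The improved quantum projection filter of Gao, Zhang and Petersen evolves on an exponential family built from an initial state $\rho_0$ and commuting operators, whose span we assume to contain the identity. This work asks whether that filter exists for all time. Under perfect detection, it does so for every such family, every Hamiltonian and every nondegenerate coupling operator (a generic condition) if and only if the condition number of $\rho_0$ is at most $3+2\sqrt2$. Above this value, there is a family on which the parameters explode almost surely for an open set of models. The threshold is found for every detector efficiency. For positive definite $\rho_0$, it disappears at efficiencies up to $1/2$. When the coupling operator is self-adjoint and the family is generated by its spectral projections, the filter either ignores the Hamiltonian or explodes almost surely. For families generated by projections, we also construct a continuation beyond the explosion and a convergent scheme for computing it.

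**Keywords.** Quantum filters; quantum projection filters; explosion; Feller condition; quantum information geometry.

## 1 Introduction

The conditional state of an $n$-level system under homodyne detection obeys the quantum filter, a stochastic differential equation (SDE) in $n^2-1$ real unknowns (Belavkin, 1992; Bouten et al., 2007). A projection filter replaces it by an SDE on a small family of states, which can be solved in real time. The quantum filter exists for all time because it is the normalization of a linear equation. Its projection involves the inverse of a Fisher matrix on a noncompact manifold and has no such guarantee.

Projection filters were developed for classical systems by Brigo et al. (1999). They were carried over to quantum optics by van Handel & Mabuchi (2005), who noted that their equations become singular at the edge of their family. Gao et al. (2019) introduced an exponential family that applies to general open systems and projected the Stratonovich coefficients of the filter onto it. Ramadan et al. (2023) extended that construction to imperfect detectors.

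Gao et al. (2020a) then improved the drift by minimizing a truncated stochastic Taylor expansion of the error, following Armstrong et al. (2019); see also Gao et al. (2020b). This optimality is local in time and does not say how long the filter lives. Explicit global solutions are known when the coupling operator is self-adjoint and commutes with the Hamiltonian (Gao et al., 2019; Ramadan et al., 2023). In the feedback scheme of Amini et al. (2024, Theorem 5.1), absence of blow-up appears as a hypothesis. We know of no earlier criterion for a general coupling operator.

In this paper, we determine when the improved filter explodes, meaning that its parameters diverge in finite time as the approximate state reaches the boundary of the family. Let $\eta$ be the detector efficiency, let $p_{\max}$ and $p_{\min}$ be the extreme eigenvalues of $\rho_0$, and put

$$\chi=\frac{p_{\max}-p_{\min}}{p_{\max}+p_{\min}}. \tag{1}$$

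We consider families whose generators span the identity. If $\rho_0>0$ and $2\eta\chi^2\le1$, the filter never explodes, for any such family, any Hamiltonian and any nondegenerate coupling operator. If $2\eta\chi^2>1$, then in each dimension $2\le m\le n$ there is a family on which it explodes almost surely for an open set of models (Theorem 4.3).

For families generated by projections, we prove more. With $\rho_0>0$ and nondegenerate coupling, there is an exact test for each model (Theorem 4.1) and a sharp threshold for each family (Theorem 4.2). Self-adjoint coupling with its spectral projections is settled completely (Theorem 4.4). Finally, the filter can always be continued beyond its explosion time (Theorem 4.5).

The tools are classical, and we credit them here. The non-explosion proof is a version of McKean's argument, used for polynomial diffusions by Filipović & Larsson (2016). The constant $\chi$ enters through Wielandt's inequality (Horn & Johnson, 2013). The continuation is in the spirit of the multivalued Skorokhod problem of Cépa (1998).

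**Notation.** For complex matrices, $\langle X,X'\rangle=\operatorname{Re}\operatorname{Tr}(X^\dagger X')$, and $\|X\|_F$ is the corresponding norm. The operator norm is $\|X\|$, and the Euclidean norm on $\mathbb R^m$ is $|x|$. Inequalities between vectors are componentwise. The constant $C$ may change from line to line.

## 2 The Quantum Filter and The Improved Projection Filter

Fix $n\ge2$, an efficiency $\eta\in(0,1]$ and a density matrix $\rho_0$. A *model* is a pair $(H,L)$ of $n\times n$ matrices with $H=H^\dagger$. Put

$$K=-\mathrm iH-\tfrac12L^\dagger L,\qquad \mathscr L(X)=K^\dagger X+XK+L^\dagger XL .$$

The unnormalized quantum filter is

$$d\bar\rho_t=\mathscr L^\dagger(\bar\rho_t)\,dt+\sqrt\eta\,(L\bar\rho_t+\bar\rho_tL^\dagger)\,dY_t .$$

Under the reference measure $\mathcal P$, with expectation $\mathbb E$, the record $Y$ is a Wiener process. Under the physical measure $\mathbb P$, it is a Wiener process plus an adapted drift bounded by $2\|L\|$, whatever the true initial state. The two measures are equivalent on bounded time intervals.

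**Definition 2.1.** A *design* consists of $m\ge2$ commuting, linearly independent, self-adjoint matrices $A_1,\dots,A_m$ whose real span contains $I$. We require that each of their joint spectral projections $P_k$ has weight $w_k=\operatorname{Tr}(\rho_0P_k)>0$. It is a *projection design* if $A_j=P_j$ for all $j$.

A design defines the family

$$\bar\rho_\theta=\psi_\theta\psi_\theta^\dagger,\qquad \psi_\theta=D_\theta\,\rho_0^{1/2},\qquad D_\theta=e^{\frac12\sum_i\theta_iA_i},\qquad\theta\in\mathbb R^m .$$

Its Fisher matrix is $R_{ij}=\operatorname{Tr}(\bar\rho_\theta A_iA_j)$. In Itô form, the *improved projection filter* is

$$d\theta_t=R^{-1}\Gamma\,dt+g\,dY_t, \tag{2}$$

where

$$(Rg)_j=\sqrt\eta\operatorname{Tr}\big(\bar\rho_\theta(A_jL+L^\dagger A_j)\big),\qquad
\Gamma_j=\operatorname{Tr}\big(\bar\rho_\theta\mathscr L(A_j)\big)-\tfrac12\sum_{p,q}g_pg_q\operatorname{Tr}(\bar\rho_\theta A_pA_qA_j).$$

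For $\eta=1$, this is Remark 4.2 of Gao et al. (2020a), whose arXiv numbering we use. The coefficients are smooth, so (2) has a unique solution up to an explosion time $\tau$. We allow any initial value $\theta_0$; the state $\rho_0$ corresponds to $\theta_0=0$.

**Definition 2.2.** The filter is *global* if $\tau=\infty$ almost surely for every $\theta_0$. It is *uniformly explosive* if there are $C,c>0$ such that $\mathbb P(\tau>t)\le Ce^{-ct}$ for every $t$, every $\theta_0$ and every true initial state.

Consider the moments $\mu_j=\operatorname{Tr}(\bar\rho_\theta A_j)$. Their first and second derivatives in $\theta$ are $R_{jp}$ and $\operatorname{Tr}(\bar\rho_\theta A_pA_qA_j)$. By Itô's formula, (2) is therefore equivalent to

$$d\operatorname{Tr}(\bar\rho_\theta X)=\operatorname{Tr}\big(\bar\rho_\theta\mathscr L(X)\big)dt+\sqrt\eta\operatorname{Tr}\big(\bar\rho_\theta(XL+L^\dagger X)\big)dY_t \tag{3}$$

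for all $X$ in the span of the design. This is an assumed density filter in Itô form; the classical Stratonovich analogue of this equivalence is due to Brigo et al. (1999). Taking $X=I$ shows that $N=\operatorname{Tr}\bar\rho_\theta$ satisfies $dN=2\sqrt\eta\langle\psi_\theta,L\psi_\theta\rangle dY$. Hence $\log N$ has bounded coefficients.

Let $a_k\in\mathbb R^m$ be the joint eigenvalue belonging to $P_k$, and let $\mathcal K$ be the convex cone generated by the $a_k$. Then $\mu=\nabla_\theta\sum_kw_ke^{\theta\cdot a_k}$, and $\theta\mapsto\mu$ is a diffeomorphism onto the interior of $\mathcal K$. Indeed, the Hessian $R$ is positive definite. Moreover, an interior point can be written as $\mu=\sum_k b_ka_k$ with all $b_k>0$, and then $\sum_k(w_ke^{\theta\cdot a_k}-b_k\,\theta\cdot a_k)$ is coercive in $\theta$.

Each facet of $\mathcal K$ has an inward normal $f$, which defines a *facet operator* $F=\sum_jf_jA_j\ge0$. Let $Q_F$ be the projection onto $\ker F$. It follows that $\theta$ stays bounded as long as $N$ is bounded and every $\operatorname{Tr}(\bar\rho_\theta F)$ is bounded away from zero.

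**Definition 2.3.** The coupling operator $L$ is *nondegenerate* if $FLP_k\ne0$ whenever $F$ is a facet operator and $FP_k=0$.

Nondegenerate operators form an open dense set. For a projection design, the facet operators are the $P_j$, and the condition reads $P_jLP_k\neq0$ for $j\ne k$. For the spin design $\{I,J_z\}$, the operator $L=J_x$ is nondegenerate.

Projection designs have a convenient form. The matrices $\psi_j=P_j\rho_0^{1/2}/\sqrt{w_j}$ are orthonormal. Put $x_j=\sqrt{\mu_j}=\sqrt{w_j}\,e^{\theta_j/2}$, so that $\psi_\theta=\psi(x):=\sum_jx_j\psi_j$. Ratios of these amplitudes were used as coordinates by Amini et al. (2024). Define

$$M_{jk}=\langle\psi_j,K\psi_k\rangle,\qquad B_{jk}=\sqrt\eta\,\langle\psi_j,L\psi_k\rangle,\qquad q_j(x)=\|P_jL\psi(x)\|_F^2-(Bx)_j^2 .$$

The quadratic forms $q_j$ are nonnegative by the Cauchy–Schwarz inequality. Equation (3) becomes

$$dx_j=\Big((Mx)_j+\frac{q_j(x)}{2x_j}\Big)dt+(Bx)_j\,dY_t,\qquad x>0. \tag{4}$$

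This equation is invariant under scaling of $x$. Since $K+K^\dagger+L^\dagger L=0$, we also have

$$2x\cdot Mx+|Bx|^2+\sum_jq_j(x)=0\qquad\text{for all }x\in\mathbb R^m. \tag{5}$$

## 3 Boundary Estimates for the Exponential Family

This section gives one criterion for non-explosion and two lemmas for proving explosion. We write $\mathcal G$ for the generator of the filter under $\mathcal P$.

**Theorem 3.1.** *Let $\rho_0>0$ and let $L$ be nondegenerate. Suppose that, for every facet operator $F$ and every $\theta$,*

$$2\eta\,\big\langle F^{1/2}\psi_\theta,\,F^{1/2}LQ_F\psi_\theta\big\rangle^2\le\|F^{1/2}\psi_\theta\|_F^2\,\|F^{1/2}LQ_F\psi_\theta\|_F^2. \tag{6}$$

*Then the filter is global for every $H$.*

*Proof.* Since $\log N$ has bounded coefficients, it suffices to work on a bounded time interval, stopped when $N$ leaves $[1/\ell,\ell]$. Constants may depend on $\ell$. Fix $F$, and write

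$$Q=Q_F,\qquad\psi=\psi_\theta,\qquad y=\|F^{1/2}\psi\|_F^2,\qquad a=\|F^{1/2}LQ\psi\|_F^2 .$$

Note that $\|(I-Q)\psi\|_F^2\le Cy$. By (3), $dy=\alpha\,dt+\sigma\,dY$ with

$$\alpha=\|F^{1/2}L\psi\|_F^2+2\langle F^{1/2}\psi,F^{1/2}K\psi\rangle,\qquad \sigma=2\sqrt\eta\,\langle F^{1/2}\psi,F^{1/2}L\psi\rangle .$$

Split $L\psi=LQ\psi+L(I-Q)\psi$ and use (6). This gives $|\sigma|\le\sqrt{2ya}+Cy$, and

$$\alpha\ge a-C\sqrt y,\qquad \tfrac12\sigma^2\le y\,(a+C\sqrt y). \tag{7}$$

Next, write $D_\theta=\sum_kd_kP_k$. By nondegeneracy, there is $c>0$ such that

$$a\ge p_{\min}\sum_{k:\,FP_k=0}d_k^2\,\|F^{1/2}LP_k\|_F^2\ge c\,\|Q\psi\|_F^2\ge c\,(1/\ell-Cy). \tag{8}$$

Let $U(y)=-\log y-y^{1/4}$. Then $U'<0<U''$ and $U'+yU''=-y^{-3/4}/16$. By (7),

$$\mathcal GU\le a\,(U'+yU'')+C\sqrt y\,(|U'|+yU'')\le-\frac a{16}\,y^{-3/4}+Cy^{-1/2}.$$

By (8), the right side is negative for small $y$. It is bounded above for the remaining values of $y$. Thus $U(y_t)-Ct$ is a local supermartingale that is bounded below, and its paths are almost surely bounded above. Hence $y$ stays away from zero. There are finitely many facets, so $\theta$ stays bounded. $\Box$

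The next lemma applies to (4) with arbitrary matrices $M,B$ and nonnegative quadratic forms $q_j$. Suppose that a point $x^*$ satisfies

$$x_1^*=0,\qquad x_k^*>0\quad(k\ge2),\qquad q_1(x^*)<(Bx^*)_1^2. \tag{9}$$

Choose $\gamma\in(0,1)$ with $q_1(x^*)<(1-\gamma)(Bx^*)_1^2$, and put

$$V(x)=x_1^\gamma+\sum_{k\ge2}(x_k-x_k^*)^2,\qquad \mathcal D_r=\{x>0:V(x)<r\}.$$

**Lemma 3.1.** *(i) There is $a>0$ such that, for all small $r$, we have $x_1^{2-\gamma}\le a$ and $x_1^{2-\gamma}\mathcal GV\le-2a$ on $\mathcal D_r$. In particular, $\mathcal GV\le-1$ there.*

*(ii) If $r<1$ and $\mathcal GV\le-1$ on $\mathcal D_r$, then $\mathcal P_x(\tau>1)\le V(x)/r$ for all $x\in\mathcal D_r$.*

*Proof.* Itô's formula gives

$$\begin{aligned}x_1^{2-\gamma}\mathcal GV={}&\frac\gamma2\Big(q_1-(1-\gamma)(Bx)_1^2+2x_1(Mx)_1\Big)\\&+x_1^{2-\gamma}\sum_{k\ge2}\Big[(x_k-x_k^*)\Big(2(Mx)_k+\frac{q_k}{x_k}\Big)+(Bx)_k^2\Big].\end{aligned} \tag{10}$$

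The right side extends continuously to $x^*$ and is negative there. This proves (i).

For (ii), let $\sigma$ be the first time at which $V=r$, and let $\tau_i\uparrow\tau$ be the exit times from an exhausting sequence of compact sets. With $s=\sigma\wedge\tau_i\wedge1$, we have $V(x)\ge\mathbb E[V(x_s)+s]$. The quantity in brackets is nonnegative, and it is at least $r$ on $\{\tau_i>1\}$. Let $i\to\infty$. $\Box$

**Lemma 3.2.** *If there are $T,\epsilon>0$ such that $\mathcal P(\tau\le T)\ge\epsilon$ for every $\theta_0$, then the filter is uniformly explosive.*

*Proof.* Condition on the record up to time $iT$, on the event $\{\tau>iT\}$. Let $E=\{\tau\le(i+1)T\}$, and let $Z$ be the Girsanov density of $\mathbb P$ over $[iT,(i+1)T]$. The Markov property and the Cauchy–Schwarz inequality give, conditionally,

$$\epsilon^2\le\mathcal P(E)^2\le\mathbb E(Z1_E)\,\mathbb E(Z^{-1})\le\mathbb P(E)\,e^{4\|L\|^2T}.$$

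Iterating over $i$ gives the exponential bound. $\Box$

## 4 The Lifetime of the Improved Projection Filter

We begin with an exact test for a given model. It does not involve the Hamiltonian.

**Theorem 4.1.** *Consider a projection design with $\rho_0>0$ and nondegenerate $L$. The filter is global if and only if, for every $j$,*

$$q_j(x)\ge(Bx)_j^2\qquad\text{for all }x\ge0\text{ with }x_j=0. \tag{11}$$

*Proof.* For $F=P_j$, we have $F^{1/2}\psi_\theta=x_j\psi_j$, and $Q_F\psi_\theta$ is obtained by setting $x_j=0$. So (11) implies (6), and Theorem 3.1 applies.

If (11) fails, then by continuity it fails at a point whose other coordinates are positive. After relabelling, that point satisfies (9). By Lemma 3.1, the filter explodes with positive probability from nearby starting points. $\Box$

**Remark 4.1.** Let $\vartheta$ be the angle between $\psi_j$ and $P_jL\psi(x)$. If the coefficients $q_j$ and $(Bx)_j$ are frozen on the face $x_j=0$, the leading terms of (4) describe a Bessel process of dimension $1/(\eta\cos^2\vartheta)$. Condition (11) says that this dimension is at least $2$. For $\eta=1$, the angle must lie between $45^\circ$ and $135^\circ$.

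We next maximize over $L$. For a projection design, put $Q_j=I-P_j$ and define

$$c_j=\sup\big\{\langle\psi_j,Z\rho_0^{1/2}\rangle:\ Z=P_jZQ_j,\ \|Z\rho_0^{1/2}\|_F\le1\big\}. \tag{12}$$

This number measures the coherence of $\rho_0$ between block $j$ and the other blocks. It is the length of an orthogonal projection of $\psi_j$. For $\rho_0>0$, that projection is attained at a multiple of $Z=P_j\rho_0Q_j(Q_j\rho_0Q_j)^{-1}$, with the inverse taken on the range of $Q_j$. Hence

$$c_j^2=w_j^{-1}\operatorname{Tr}\big(P_j\rho_0Q_j(Q_j\rho_0Q_j)^{-1}Q_j\rho_0P_j\big).$$

**Theorem 4.2.** *Fix a projection design.*

*(a) If $\rho_0>0$ and $2\eta\max_jc_j^2\le1$, the filter is global for every $H$ and every nondegenerate $L$.*

*(b) If $2\eta\max_jc_j^2>1$, the filter is uniformly explosive for every model in a nonempty open set.*

*Proof.* For (a), apply (12) to $Z=P_jLQ_jD_\theta$. This yields (6). Part (b) is proved in the Appendix. $\Box$

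When the $P_j$ project onto the vectors of an orthonormal basis, the Schur complement formula gives $1-c_j^2=1/\big((\rho_0)_{jj}(\rho_0^{-1})_{jj}\big)$. For $\eta=1$, the condition in (a) is then

$$(\rho_0)_{jj}\,(\rho_0^{-1})_{jj}\le2\qquad\text{for all }j .$$

The main result covers all designs at once.

**Theorem 4.3.** *Let $\chi$ be given by (1).*

*(a) If $\rho_0>0$ and $2\eta\chi^2\le1$, the filter is global for every design, every $H$ and every nondegenerate $L$.*

*(b) If $2\eta\chi^2>1$, then for each $m\in\{2,\dots,n\}$ there is a projection design of dimension $m$ whose filter is uniformly explosive for every model in a nonempty open set.*

*Proof.* (a) We recall Wielandt's inequality in the form needed. If $\langle X,X'\rangle=0$, then

$$|\langle X\rho_0^{1/2},X'\rho_0^{1/2}\rangle|\le\chi\,\|X\rho_0^{1/2}\|_F\,\|X'\rho_0^{1/2}\|_F. \tag{13}$$

To see this, scale both norms on the right to $1$, and let $t$ be the inner product on the left. Since $\|X+X'\|_F=\|X-X'\|_F$, we get

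$$\frac{1+t}{1-t}=\frac{\|(X+X')\rho_0^{1/2}\|_F^2}{\|(X-X')\rho_0^{1/2}\|_F^2}\le\frac{p_{\max}}{p_{\min}} .$$

Thus $t\le\chi$, and replacing $X'$ by $-X'$ gives (13).

Now take $X=F^{1/2}D_\theta$ and $X'=F^{1/2}LQ_FD_\theta$. Since $D_\theta$ commutes with $Q_F$, we have $XQ_F=0$ and $X'Q_F=X'$. Hence $\langle X,X'\rangle=0$. Inequality (13) gives (6), and Theorem 3.1 applies.

(b) Let $e_\pm$ be orthonormal eigenvectors of $\rho_0$ for $p_{\max}$ and $p_{\min}$. Put $u=(e_++e_-)/\sqrt2$, $v=(e_+-e_-)/\sqrt2$ and $P_1=uu^\dagger$. Choose an orthonormal basis of $u^\perp$ with no vector orthogonal to $v$, and group it into $m-1$ nonempty blocks. Every basis vector has a component along $e_+$, so all weights $w_k$ are positive.

For $Z=uv^\dagger$, we have

$$\frac{\langle\psi_1,Z\rho_0^{1/2}\rangle}{\|Z\rho_0^{1/2}\|_F}=\frac{v^\dagger\rho_0u}{\sqrt{(u^\dagger\rho_0u)(v^\dagger\rho_0v)}}=\chi .$$

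Therefore $c_1\ge\chi$, and Theorem 4.2(b) applies. $\Box$

Every nonempty open set of models contains models with nondegenerate $L$. This gives the following.

**Corollary 4.1.** *For $\eta=1$, the filter is global for every design, every $H$ and every nondegenerate $L$ if and only if*

$$p_{\max}\le(3+2\sqrt2)\,p_{\min}.$$

*For $\eta\le1/2$, the same global existence holds for every $\rho_0>0$.*

We turn to an important degenerate case. Let $L=\sum_{j=1}^m\lambda_jP_j$ with distinct real $\lambda_j$, and use the projection design $\{P_j\}$. This is the design of Amini et al. (2024). For invertible $L$, it is also that of Corollary 4.2 in Gao et al. (2020a). The improved and Stratonovich filters coincide for it. Define the real antisymmetric matrix

$$\Omega_{jk}=\langle\psi_j,-\mathrm iH\psi_k\rangle=\frac{\operatorname{Im}\operatorname{Tr}(P_jHP_k\rho_0)}{\sqrt{w_jw_k}} .$$

**Theorem 4.4.** *In this setting, the following dichotomy holds. If $\Omega=0$, the filter is global and equals the filter for $H=0$. If $\Omega\ne0$, it is uniformly explosive.*

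*Proof.* Let $\Lambda=\operatorname{diag}(\lambda_j)$. Then $B=\sqrt\eta\Lambda$, $M=\Omega-\frac12\Lambda^2$ and $q_j=(1-\eta)\lambda_j^2x_j^2$. So (4) is the linear equation

$$dx=Gx\,dt+\sqrt\eta\,\Lambda x\circ dY,\qquad G=\Omega-\eta\Lambda^2. \tag{14}$$

If $\Omega=0$, each $x_j$ is a geometric Brownian motion, which proves the first assertion.

Suppose $\Omega\ne0$. Restrict (14) to a connected component of the graph of $\Omega$ with $d\ge2$ vertices, labelled so that $\lambda_1>\dots>\lambda_d$. The process $z=e^{-\sqrt\eta Y\Lambda}x$ satisfies

$$\dot z=e^{-\sqrt\eta Y\Lambda}\,G\,e^{\sqrt\eta Y\Lambda}z .$$

Thus (14) has a solution for every continuous path $Y$, and this solution depends continuously on the path and on the starting point.

Let $\mathcal C\subset\mathbb R^d$ be the set of points whose solution stays in the closed orthant for all paths and all times. It is a closed convex cone. Concatenating paths shows that it is invariant under $e^{tG+s\Lambda}$ for $t>0$ and $s\in\mathbb R$, and closedness extends this to $t=0$. We claim that $\mathcal C=\{0\}$.

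Any nonzero cone that is invariant under all $e^{s\Lambda}$ and all $e^{tG}$, $t\ge0$, spans $\mathbb R^d$. Indeed, its span is $\Lambda$-invariant and hence a coordinate subspace. The span is also $\Omega$-invariant, and the graph is connected.

So if $\mathcal C\neq\{0\}$, it contains a strictly positive vector. Apply $e^{s\Lambda}$, normalize, and let $s\to\pm\infty$. This shows that the coordinate vectors $e_1$ and $e_d$ lie in $\mathcal C$. From $e^{tG}e_1\ge0$ we obtain $\Omega_{k1}\ge0$, and therefore $\Omega_{1k}\le0$, for all $k$. Consequently $(Gx)_1\le0$ on the orthant, and the cone $\mathcal C\cap\{x_1=0\}$ is invariant too. It contains $e_d$ but does not span $\mathbb R^d$. This contradiction proves the claim.

Hence, for each unit vector $x\ge0$, some path makes a coordinate negative at some time. The same holds in a neighbourhood of that vector and that path. Wiener measure has full support, so compactness of the set of such unit vectors gives the hypothesis of Lemma 3.2. $\Box$

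**Remark 4.2.** If $\rho_0$ does not commute with $L$, then $\Omega\ne0$ for all $H$ outside a proper linear subspace. Explosion is then the typical behaviour of this design.

Finally, we continue a projection design beyond $\tau$. A *continued solution* is a pair $(x,\kappa)$ of continuous adapted $\mathbb R^m$-valued processes, with $x\ge0$, $\kappa_0=0$ and every $\kappa_j$ nondecreasing, such that

$$dx=Mx\,dt+Bx\,dY+d\kappa,\qquad 2x_j\,d\kappa_j=q_j(x)\,dt. \tag{15}$$

While $x>0$, this is (4). By Itô's formula, the state $\psi(x)\psi(x)^\dagger$ satisfies the moment equations (3) at all times. In particular, its trace $|x|^2$ stays positive if $x_0\neq0$.

For a step size $h$, put $z_0=x_0$ and $\delta_i=Y_{(i+1)h}-Y_{ih}$, and iterate

$$\hat x_{i,j}=\tfrac12\Big(z_{i,j}+\sqrt{z_{i,j}^2+2h\,q_j(z_i)}\Big),\qquad z_{i+1}=(I+hM+\delta_iB)\,\hat x_i. \tag{16}$$

This adapts the drift-implicit square-root step of Alfonsi (2005). It needs no inverse Fisher matrix.

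**Theorem 4.5.** *For every projection design, every model and every $x_0\ge0$, equation (15) has a unique solution on $[0,\infty)$. For two solutions driven by the same record, $|x_t-x_t'|^2$ is a $\mathcal P$-supermartingale. For each $T$ and all small $h$,*

$$\mathbb E\sup_{t\le T}\big|x_t-\hat x_{\lfloor t/h\rfloor}\big|^2\le C\sqrt{h\log(1/h)} ,$$

*where $C$ does not depend on $h$.*

*Proof.* See the Appendix.

**Remark 4.3.** The matrix $\psi(x)^\dagger\psi(x')$ is nonnegative with trace $x\cdot x'$. Hence $|x-x'|$ is the Bures distance between the two unnormalized states. The supermartingale property is thus a counterpart, for the continued projection filter, of the fidelity submartingale of Rouchon (2011).

## 5 Comparison Study

Let $\eta=1$ and consider a projection design. The Stratonovich filter of Gao et al. (2019) is given by

$$d\mu_j=2\big\langle P_j\psi_\theta,(K-\tfrac12L^2)\psi_\theta\big\rangle\,dt+2\langle P_j\psi_\theta,L\psi_\theta\rangle\circ dY .$$

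In the amplitudes, this is the linear equation

$$dx=\hat Mx\,dt+Bx\circ dY,\qquad \hat M_{jk}=\big\langle\psi_j,(K-\tfrac12L^2)\psi_k\big\rangle .$$

Its Itô form is (4) with a different $M$ and with all $q_j=0$. By Lemma 3.1, it fails to be global as soon as $B$ has a nonzero off-diagonal entry. This happens for generic $L$ whenever $\rho_0$ fails to commute with some $P_j$. The improved drift therefore supplies the repulsion $q_j/2x_j$ from the boundary, which the earlier filter lacks.

**A qubit.** Take the coordinate projections, $H=0$, $\theta_0=0$, and

$$\rho_0=\frac12\begin{pmatrix}1&\chi\\ \chi&1\end{pmatrix},\qquad L=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad 0<\chi\le1 .$$

Here $\mathbb P=\mathcal P$, $\hat M=0$ and $B=\chi L$. The Stratonovich filter rotates $x$ by the angle $\chi Y_t$. It explodes when $|Y_t|=\pi/(4\chi)$, which happens almost surely for every $\chi$.

For the improved filter, $\mu_1+\mu_2=1$, and $z=\mu_1-\mu_2$ satisfies

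$$dz=-2z\,dt-2\chi\sqrt{1-z^2}\,dY .$$

With $\nu=1/(2\chi^2)$, the scale density is $(1-z^2)^{-\nu}$, and the speed density is proportional to $(1-z^2)^{\nu-1}$. By Feller's test (Karatzas & Shreve, 1991, Section 5.5), the filter is global if $2\chi^2\le1$ and explodes almost surely otherwise. This agrees with Theorem 4.3.

**A four-level system.** The example simulated by Gao et al. (2020a) uses the coordinate projections and

$$H=0,\qquad L=\operatorname{diag}(1,-1,1,-1)+\varepsilon|3\rangle\langle0|,\qquad\varepsilon=0.3,\qquad\rho_0=\tfrac18\operatorname{diag}(1,1,3,3).$$

Because $\rho_0$ is diagonal, (3) is the linear filtering equation of a classical Markov chain, and the filter is global.

Now add a real coherence $(\rho_0)_{03}=(\rho_0)_{30}=c\sqrt{w_0w_3}$, with $-1/\sqrt3<c<0$. The coordinates $x_0,x_3$ form a closed subsystem with

$$M=\frac12\begin{pmatrix}-1-\varepsilon^2&\varepsilon c\\ \varepsilon c&-1\end{pmatrix},\qquad B=\begin{pmatrix}1&0\\ \varepsilon c&-1\end{pmatrix},\qquad q_0=0,\qquad q_3=\varepsilon^2(1-c^2)x_0^2 .$$

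The ratio $s=x_0/x_3$ satisfies

$$ds=\Big(\frac{\varepsilon c}2+\Big(2-\frac{\varepsilon^2}2\Big)s-\frac72\varepsilon cs^2-\frac{\varepsilon^2}2(1-3c^2)s^3\Big)dt+s(2-\varepsilon cs)\,dY .$$

For $u=s/(1+s)$, the drift is negative and bounded away from zero near both ends of $(0,1)$. The diffusion coefficient does not vanish in between. Hence $\mathcal G(-e^{-\lambda u})$ is bounded above by a negative constant when $\lambda$ is large. It follows that $\mathbb E\tau$ is bounded uniformly in $\theta_0$. By Markov's inequality and Lemma 3.2, the filter is uniformly explosive.

Thus an arbitrarily small perturbation of the initial state makes this example explode almost surely. The condition number remains close to $3$, so nondegeneracy cannot be dropped from Theorem 4.3(a).

## 6 Conclusions

For positive definite initial states and nondegenerate coupling, $2\eta\chi^2\le1$ is the exact condition under which the improved quantum projection filter exists for all time for every design and model. For projection designs, we have also given a test for each such model, a dichotomy for self-adjoint coupling with its spectral projections, and a continuation beyond the explosion time. Three questions remain open: i) an exact test for a given design that is not generated by projections; ii) a classification of the other degenerate coupling operators; and iii) the corresponding results under feedback.

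## Appendix

**Proof of Theorem 4.2(b).** We may assume $2\eta c_1^2>1$. The idea is to create a point satisfying (9), and then to add a fast drift that carries every state towards it.

*Step 1. The model.* Choose $Z_0=P_1Z_0Q_1$ with

$$2\eta\langle\psi_1,Z_0\rho_0^{1/2}\rangle^2>\|Z_0\rho_0^{1/2}\|_F^2 .$$

Put $L_0=\sum_{k\ge2}\sqrt{w_k}\,Z_0P_k$, $u=(0,1,\dots,1)$, $\xi=(m-1)^{-1/2}$ and $x^*=\xi u$. Then $L_0\psi(u)=Z_0\rho_0^{1/2}$. So the unit vector $x^*$ satisfies (9) for the model $(0,L_0)$.

There is an index $l\ge2$ with $\langle\psi_1,Z_0\psi_l\rangle\ne0$. Let $Z$ be the real multiple of $Z_0P_l$ for which $\langle\psi_1,Z\psi_l\rangle=1$.

Let $\pi$ be a cyclic permutation of $\{2,\dots,m\}$, which is the identity if $m=2$. For each $k\ge2$, choose $S_k=P_{\pi(k)}S_kP_k$ with $\|S_k\psi_k\|_F=1$. After multiplying $S_k$ by a phase, we may assume $\langle\psi_{\pi(k)},S_k\psi_k\rangle=0$. For $\beta\ge0$, define

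$$H_\beta=\mathrm i\beta(Z^\dagger-Z),\qquad L_\beta=L_0+\sqrt\beta\sum_{k\ge2}S_k .$$

The operators $L_0,S_2,\dots,S_m$ have mutually orthogonal ranges. It follows that $B$ and $q_1$ do not depend on $\beta$, and that for $k\ge2$,

$$\begin{gathered}q_{\pi(k)}(x)=\beta x_k^2,\qquad (M_\beta x)_1=(M_0x)_1-\beta x_l,\\ (M_\beta x)_k=(M_0x)_k+\beta\delta_{kl}x_1-\tfrac\beta2x_k .\end{gathered} \tag{17}$$

*Step 2. Explosion near $x^*$, uniformly in $\beta$.* Take $V$, $\gamma$ and $a$ from Lemma 3.1 for the model $(0,L_0)$. Let $\mathcal G_\beta$ be the generator for $(H_\beta,L_\beta)$. By (17),

$$\mathcal G_\beta V-\mathcal G_0V=\beta\Big[-\gamma x_1^{\gamma-1}x_l+2x_1(x_l-\xi)-\xi\sum_{k\ge2}\frac{(x_k-x_{\pi(k)})^2}{x_{\pi(k)}}\Big].$$

This is nonpositive when $x_1^{2-\gamma}\le\gamma/2$. We can therefore fix $r<\xi^2/4$, independently of $\beta$, such that

$$x_1^{2-\gamma}\le a,\qquad x_1^{2-\gamma}\mathcal G_\beta V\le-2a\qquad\text{on }\mathcal D_r .$$

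Expression (10) is jointly continuous in the model and in $x\in\overline{\mathcal D_r}$. So, for each $\beta$, all models near $(H_\beta,L_\beta)$ satisfy $\mathcal GV\le-1$ on $\mathcal D_r$. By Lemma 3.1(ii) and scaling, these models satisfy

$$\mathcal P_x(\tau\le1)\ge\tfrac12\qquad\text{whenever }x>0\text{ and }V(x/|x|)\le r/2. \tag{18}$$

*Step 3. Reaching that region.* Let $\phi(x)=u\cdot x/|x|$, which takes values in $[0,\sqrt m]$. For any model, (5) gives $d|x|^2=2b|x|^2dY$, where $b=x\cdot Bx/|x|^2$. Hence

$$\mathcal G\phi=|x|^{-1}\Big(\mathcal G(u\cdot x)+\tfrac32b^2\,u\cdot x-b\,u\cdot Bx\Big)\ge g_\epsilon(x/|x|)$$

for every $\epsilon\in(0,1]$, where

$$g_\epsilon(x)=\sum_{k\ge2}\Big((Mx)_k+\frac{q_k(x)}{2(x_k+\epsilon)}\Big)-\sqrt m\,\|B\|^2 .$$

For a unit vector $x\ge0$, we have

$$\begin{aligned}\sum_{k\ge2}\Big(\frac{x_k^2}{x_{\pi(k)}+\epsilon}-x_k\Big)&=\sum_{k\ge2}\frac{(x_k-x_{\pi(k)}-\epsilon)^2}{x_{\pi(k)}+\epsilon}-(m-1)\epsilon\\&\ge\frac12\sum_{k\ge2}(x_k-x_{\pi(k)})^2-m\epsilon .\end{aligned}$$

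By (17), the model $(H_\beta,L_\beta)$ therefore satisfies

$$g_\epsilon(x)\ge\beta\big(E(x)-m\epsilon/2\big)-C,\qquad E(x)=x_1+\frac14\sum_{k\ge2}(x_k-x_{\pi(k)})^2,$$

with $C$ independent of $\beta$ and $\epsilon$.

Among nonnegative unit vectors, $E$ vanishes only at $x^*$. So it has a positive minimum on the compact set

$$\Sigma=\{x\ge0:\ |x|=1,\ V(x)\ge r/2\}.$$

Choose $\epsilon$ small, and then $\beta$ large, so that $g_\epsilon>2\sqrt m$ on $\Sigma$. By continuity, this inequality holds for all models near $(H_\beta,L_\beta)$.

For such a model, let $\sigma$ be the first time at which $V(x/|x|)\le r/2$. Dynkin's formula for $\phi$ gives $\mathbb E(\sigma\wedge\tau)\le1/2$, so $\mathcal P_x(\sigma\wedge\tau\le1)\ge1/2$. By (18) and the strong Markov property, $\mathcal P_x(\tau\le2)\ge1/4$ for every $x>0$. Lemma 3.2 completes the proof. $\Box$

**Proof of Theorem 4.5.**

*Step 1. Contraction and uniqueness.* Suppose that nonnegative numbers satisfy $2yv=q\ell$ and $2y'v'=q'\ell$. The inequality of arithmetic and geometric means gives

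$$2(y-y')(v-v')=(q+q')\ell-2yv'-2y'v\le\big(\sqrt q-\sqrt{q'}\big)^2\ell. \tag{19}$$

Given two solutions, apply (19) to the densities $v,v',\ell$ of $d\kappa_j,d\kappa'_j,dt$ with respect to their sum. Since $\sqrt{q_j}$ is a seminorm, $\Delta=x-x'$ satisfies

$$2\Delta_j\,(d\kappa_j-d\kappa_j')\le q_j(\Delta)\,dt .$$

Itô's formula and (5) now give $d|\Delta|^2\le2\Delta\cdot B\Delta\,dY$. So $|\Delta|^2$ is a nonnegative local supermartingale, and hence a supermartingale. Uniqueness follows.

*Step 2. Bounds for the scheme.* Put $k_i=\hat x_i-z_i$. By (16),

$$\hat x_i\ge0,\qquad k_i\ge0,\qquad2\hat x_{i,j}k_{i,j}=h\,q_j(z_i).$$

Hence $\hat x_{i,j}^2\le z_{i,j}^2+hq_j(z_i)$. It follows that

$$|z_{i+1}|^2\le|z_i|^2\exp\big(2b_i\delta_i+C(h+\delta_i^2)\big),$$

where $b_i$ is measurable at time $ih$ and $|b_i|\le\|B\|$. By Doob's inequality and Gaussian exponential moments, $W=\max_{ih\le T}|z_i|$ is bounded in $L^4$, uniformly for small $h$.

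For $t\in[ih,(i+1)h)$, set $\hat x(t)=\hat x_i$, $\bar z(t)=z_i$ and $v(t)=k_i/h$. Define

$$\kappa^h(t)=\int_0^tv\,ds,\qquad z(t)=x_0+\int_0^tM\hat x\,ds+\int_0^tB\hat x\,dY+\kappa^h(t). \tag{20}$$

Then $z(ih)=z_i$. Put

$$\omega=\sqrt h+\max_{ih\le T}\ \sup_{0\le s\le h}|Y_{ih+s}-Y_{ih}| .$$

Gaussian tail bounds give $\|\omega\|_{L^4}\le C\sqrt{h\log(1/h)}$.

Since $z_0\ge0$ and $\hat x_{i-1}\ge0$, the negative part of $z_i$ is at most $CW\omega$. By (16), $|k_i|\le CW\omega$ as well. Therefore

$$\epsilon_h:=\sup_{t\le T}\big(|z(t)-\hat x(t)|+|z(t)-\bar z(t)|\big)\le CW\omega .$$

By (20), $\kappa^h(T)$ is bounded in $L^2$. As $v\ge0$, so is $\int_0^T|v|\,dt$.

*Step 3. Convergence.* We compare two step sizes $h'\le h$, as is done for reflected SDEs by Słomiński (1994). Primes denote the scheme with step $h'$. Put $\Delta=z-z'$ and $\epsilon=\epsilon_h+\epsilon_{h'}$. Inequality (19) with $\ell=1$ gives

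$$2(\hat x-\hat x')\cdot(v-v')\le\sum_jq_j(\bar z-\bar z').$$

Consequently,

$$d|\Delta|^2\le\Big(C(|\Delta|^2+\epsilon^2)+2\epsilon(|v|+|v'|)\Big)dt+2\Delta\cdot B(\hat x-\hat x')\,dY .$$

The Burkholder–Davis–Gundy and Gronwall inequalities, together with Step 2, yield

$$\mathbb E\sup_{t\le T}|\Delta|^2\le C\big(\|\epsilon\|_{L^2}^2+\|\epsilon\|_{L^2}\big)\le C\sqrt{h\log(1/h)} .$$

Thus $z$, $\hat x$ and $\bar z$ converge uniformly in mean square, at the stated rate, to a continuous adapted process $x\ge0$. By (20), $\kappa^h$ converges uniformly in mean square to a nondecreasing process $\kappa$, and the first equation in (15) holds.

Along a subsequence, all these limits hold almost surely. The measures $d\kappa_j^h$ then converge weakly, and we may pass to the limit in

$$2\int_0^t\hat x_j\,d\kappa_j^h=\int_0^tq_j(\bar z)\,ds .$$

This gives the second equation in (15). Since $T$ is arbitrary, uniqueness extends the solution to $[0,\infty)$. $\Box$
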